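\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Sph}{\mathbb{S}^{p-1}}
\newcommand{\Tr}[1]{\mathrm{Tr}\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Proof of Consistency for a Robust Test of Elliptical Symmetry}
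\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust multivariate methods usually assume an elliptical population, so it is useful to have a test of that assumption which is itself robust. Soloveychik proposed whitening the data by Tyler's estimator and computing a weighted sum of the Ajne and Gin\'e uniformity statistics. The main theorem of that work states that the test is consistent against all alternatives on the unit sphere. Its derivation uses limit theory for exchangeable arrays, Gegenbauer expansions and the theory of Sobolev tests. We give a short proof that needs none of these. It consists of a power series with positive coefficients, a compactness argument and a trace identity, and it places no regularity condition on the alternative. A separate Taylor expansion gives the exact limiting null distribution and shows that the classical critical values may also be used.
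\end{abstract}

\section{Introduction}
A centered elliptical vector has a uniformly distributed direction once it has been whitened by its scatter matrix. Every uniformity test on the sphere therefore suggests a goodness-of-fit (GoF) test for elliptical models. In practice the scatter matrix has to be estimated, and two difficulties follow. The whitened observations are dependent, and when the model is wrong the estimator may degenerate or fail to exist. In this paper we show that, for the test of \cite{soloveychik}, both can be handled by elementary means.

\subsection{Tests for Elliptical Symmetry}
The uniformity statistics we consider are due to Ajne \cite{ajne} and Gin\'e \cite{gine}, and to Prentice \cite{prentice} in general dimension. Manzotti et al.\ \cite{manzotti} test ellipticity through finitely many spherical harmonics of the whitened directions, which cannot detect every alternative. Babi\'c et al.\ \cite{babic} review this and other ellipticity tests, and Ebner et al.\ \cite{ebner} treat general parametric families on the sphere by resampling. Soloveychik \cite{soloveychik} combines the Ajne and Gin\'e statistics with Tyler's estimator. Theorem 1 of that paper is the result we reprove.

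The closest later work is by Bol\'on and Paindaveine \cite{bolon}, who study an analogous test for the spherical Cauchy family, with M\"obius maps in place of linear ones. They prove consistency against alternatives with a square-integrable density, and show that estimation deletes the harmonics of degree one from the null limit. The general theory of such quadratic statistics with estimated parameters goes back to de Wet and Randles \cite{dewet}; see also \cite{cuparic}.

\subsection{Covariance Estimation}
Tyler's estimator \cite{tyler_a,tyler_b} for a sample $\x_1,\dots,\x_n\in\mathbb{R}^p$ is a positive definite solution of
\begin{equation}
\label{eq:tyler}
\T_n=\frac{p}{n}\sum_{i=1}^n\frac{\x_i\x_i^\top}{\x_i^\top\T_n^{-1}\x_i},\qquad \Tr{\T_n}=p.
\end{equation}
Tyler proved that it is consistent and asymptotically normal in elliptical populations. Error bounds with explicit dependence on $p$ appear in \cite{sw,franks,lau}. We need much less than these results provide, and we derive it directly from (\ref{eq:tyler}).

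\subsection{Our Approach and Contribution}
The test statistic divided by $n$ is a continuous function of the empirical distribution of the whitened sample, and it vanishes only at the uniform law. This is a deterministic fact, so dependence plays no role in it. To treat an alternative, we undo the whitening instead of following the estimator. If the whitened samples became uniform along a subsequence, the population would be a normalized linear image of the uniform law, and hence would belong to the model. The argument covers atomic and singular alternatives together with all others.

The tools are classical. Positivity of kernels through their power series is Schoenberg's idea \cite{schoenberg}, and its combination with polynomial approximation is standard for kernel methods \cite{steinwart}. Passing to a possibly singular limit of normalized matrices is the device behind convergence of types \cite{billingsley_types} and Furstenberg's lemma \cite{furstenberg}. For the null distribution we use Neyman's principle of making a statistic orthogonal to the nuisance scores \cite{neyman}. Our contribution is the short proof assembled from them.

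Sections \ref{sec:setup} and \ref{sec:problem} fix the notation and define the test. Section \ref{sec:reform} proves three lemmas, from which Section \ref{sec:main} deduces the theorem. Section \ref{sec:comparison} compares the argument with earlier ones, and Section \ref{sec:conclusion} concludes. The Appendix derives the limiting null distribution.

\section{Notation and Setup}
\label{sec:setup}
The dimension $p\geqslant2$ is fixed, $\sigma$ is the uniform probability measure on $\Sph$, and $\norm{\cdot}$ is the Euclidean or Frobenius norm. For a nonzero $p\times p$ matrix $\A$, put
\begin{equation*}
g_\A(\x)=\frac{\A\x}{\norm{\A\x}},\qquad \x\in\Sph,
\end{equation*}
with an arbitrary constant value on the $\sigma$-null set where $\A\x=0$. The image of a measure $Q$ under a map $f$ is written $fQ$.

\begin{definition}[\cite{tyler_b}]
For $\Om\succ0$, the Angular Central Gaussian (ACG) distribution is $\mathcal{U}(\Om)=g_{\Om^{1/2}}\sigma$. Its density with respect to $\sigma$ is
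\begin{equation}
\label{eq:density}
|\Om|^{-1/2}\left(\x^\top\Om^{-1}\x\right)^{-p/2}.
\end{equation}
\end{definition}

This is the law of the direction of a centered elliptical vector with scatter matrix $\Om$. For an ACG sample of size $n>p$, equation (\ref{eq:tyler}) almost surely has exactly one positive definite solution \cite{tyler_b,kent}. We quote no other property of the estimator.

We denote weak convergence by $\Rightarrow$ and use three textbook facts about it. The probability measures on $\Sph$ form a compact metrizable space. Empirical distributions of i.i.d.\ samples converge almost surely to the population law. Finally, the \emph{mapping theorem} \cite[Theorem 5.5]{billingsley} states that $Q_n\Rightarrow Q$ implies $f_nQ_n\Rightarrow fQ$ for measurable maps $f_n,f$, provided that for $Q$-almost every $\x$ we have $f_n(\x_n)\to f(\x)$ whenever $\x_n\to\x$.

\section{Problem Formulation and State of the Art}
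\label{sec:problem}
\subsection{Main Goal}
Let $\x_1,\x_2,\dots$ be i.i.d.\ with an arbitrary Borel law $P$ on $\Sph$. As in \cite{soloveychik}, the hypotheses are
\begin{align*}
\mathcal{H}_0&: P=\mathcal{U}(\Om)\text{ for some }\Om\succ0,\\
\mathcal{H}_1&: P\neq\mathcal{U}(\Om)\text{ for every }\Om\succ0.
\end{align*}
A test is consistent against an alternative if its probability of rejection under that alternative tends to one.

\subsection{Uniformity Tests on $\Sph$}
For unit vectors $\y_1,\dots,\y_n$ with angles $\psi_{ij}=\arccos(\y_i^\top\y_j)$, the Ajne and Gin\'e statistics are
\begin{equation*}
t_A=\frac n4-\frac1{\pi n}\sum_{i<j}\psi_{ij},\qquad
t_G=\frac n2-\frac1{\mu n}\sum_{i<j}\sin\psi_{ij},\qquad
\frac1\mu=\frac{p-1}{2}\left(\frac{\Gamma(\frac{p-1}2)}{\Gamma(\frac p2)}\right)^2.
\end{equation*}
Their sum with weights $a$ and $b$ can be written as
\begin{equation}
\label{eq:kernel}
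s(\{\y_i\})=at_A+bt_G=\frac1n\sum_{i,j=1}^nk(\y_i,\y_j),\qquad
k(\x,\y)=\frac{a}{2\pi}\arcsin z+\frac b2\left(1-\frac{\sqrt{1-z^2}}{\mu}\right),
\end{equation}
where $z=\x^\top\y$ here and below. For fixed $\x$ and $\y\sim\sigma$, the variable $z$ is symmetric and $z^2\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$. Hence $\mathbb{E}\sqrt{1-z^2}=B(\frac12,\frac p2)/B(\frac12,\frac{p-1}2)=\mu$, and
\begin{equation}
\label{eq:centered}
\int k(\x,\y)\,d\sigma(\y)=0\quad\text{for every }\x.
\end{equation}

The classical critical values come from the following result. The consistency proof does not use it.

\begin{prop}[Independent Samples, {\cite{gine}, \cite[Theorem 6.4.1B]{serfling}}]
\label{prop:iid}
Let $f(\x,\y)$ be a continuous function of $\x^\top\y$ with $\int f(\x,\y)\,d\sigma(\y)=0$. Its integral operator on $L^2(\sigma)$ acts as a scalar $\eta_q(f)$ on the space of spherical harmonics of degree $q$, whose dimension we call $d_q$. If all $\eta_q(f)\geqslant0$ and the $\w_i$ are i.i.d.\ uniform, then
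\begin{equation*}
\frac1n\sum_{i,j=1}^nf(\w_i,\w_j)\Rightarrow\sum_{q\geqslant1}\eta_q(f)K_q,
\end{equation*}
with independent $K_q\sim\chi^2_{d_q}$.
\end{prop}

\section{Problem Reformulation and Empirical Distributions}
\label{sec:reform}
\subsection{Methodology}
The test of \cite{soloveychik} rejects for large values of
\begin{equation*}
s_n=s(\{\bt_{ni}\}),\qquad \bt_{ni}=g_{\T_n^{-1/2}}(\x_i),\quad i=1,\dots,n,\quad n>p.
\end{equation*}
If (\ref{eq:tyler}) has several solutions, any measurable choice is allowed. If it has none, we set $s_n=\infty$ and reject. Both events have probability zero under $\mathcal{H}_0$. Whenever $\T_n$ exists, let $Q_n$ be the empirical distribution of $\bt_{n1},\dots,\bt_{nn}$. \emph{Asymptotic uniformity} of $\{\bt_{ni}\}$ means $Q_n\Rightarrow\sigma$. By (\ref{eq:kernel}),
\begin{equation}
\label{eq:D}
s_n=nD(Q_n),\qquad D(Q)=\iint k\,dQ\,dQ.
\end{equation}

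\begin{lemma}[Separation]
\label{lem:separation}
Let $a,b>0$. Then $D$ is weakly continuous, $D(\sigma)=0$, and $D$ has a positive lower bound outside each weak neighborhood of $\sigma$.
\end{lemma}
\begin{proof}
Continuity of $D$ follows from that of $k$. The Maclaurin series of $\arcsin z$ has a positive coefficient at every odd power, and that of $-\sqrt{1-z^2}$ at every positive even power. Both converge absolutely on $[-1,1]$. Thus $k=\sum_{m\geqslant0}\kappa_mz^m$ uniformly, with $\kappa_m>0$ for all $m\geqslant1$. Put $\nu=Q-\sigma$. By (\ref{eq:centered}) and $z^m=\langle\x^{\otimes m},\y^{\otimes m}\rangle$,
\begin{equation}
\label{eq:squares}
D(Q)=\iint k\,d\nu\,d\nu=\sum_{m\geqslant1}\kappa_m\norm{\int\x^{\otimes m}\,d\nu(\x)}^2.
\end{equation}
This is positive unless $Q$ and $\sigma$ have the same moments, in which case $Q=\sigma$ by the Weierstrass theorem. The lower bound follows by compactness.
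\end{proof}

\subsection{Whitening under an Alternative}
\begin{lemma}[Undoing the Whitening]
\label{lem:alternative}
Under $\mathcal{H}_1$, almost surely no subsequence of $Q_n$ converges to $\sigma$.
\end{lemma}
\begin{proof}
Almost surely, all $\x_i$ lie in the support of $P$ and their empirical distributions satisfy $P_n\Rightarrow P$. Fix such an outcome and suppose that $Q_n\Rightarrow\sigma$ along a subsequence. Since $\lVert\T_n^{1/2}\rVert^2=p$, along a further subsequence $\T_n^{1/2}\to\B$ for some nonzero $\B\succeq0$. The maps $g_{\T_n^{1/2}}$ converge to $g_\B$ locally uniformly off the closed $\sigma$-null set $\ker\B$. The mapping theorem gives
\begin{equation*}
P_n=g_{\T_n^{1/2}}Q_n\Rightarrow g_\B\sigma,
\end{equation*}
so $P=g_\B\sigma$. In particular, all $\x_i$ lie in the range of $\B$. They span $\mathbb{R}^p$ by (\ref{eq:tyler}), because $\T_n\succ0$. Hence $\B\succ0$ and $P=\mathcal{U}(\B^2)$, contrary to $\mathcal{H}_1$.
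\end{proof}

\subsection{Whitening under the Null Hypothesis}
Under $\mathcal{H}_0$, write $\x_i=g_{\Om^{1/2}}(\w_i)$ with i.i.d.\ uniform $\w_i$. Let $\M_n=\I+\E_n$ be the multiple of $\Om^{1/2}\T_n^{-1}\Om^{1/2}$ with trace $p$. By polar decomposition, $\T_n^{-1/2}\Om^{1/2}$ is a positive multiple of $\mathbf{O}\M_n^{1/2}$ with $\mathbf{O}$ orthogonal. Therefore $\bt_{ni}=\mathbf{O}\bu_i$, where $\bu_i=g_{\M_n^{1/2}}(\w_i)$. The statistic depends only on angles, and (\ref{eq:tyler}) says that $\frac1n\sum_i\bt_{ni}\bt_{ni}^\top=\I/p$. Hence
\begin{equation}
\label{eq:isotropy}
s_n=s(\{\bu_i\}),\qquad \frac1n\sum_{i=1}^n\bu_i\bu_i^\top=\frac1p\I.
\end{equation}
Put also $\De_n=\frac1n\sum_i\w_i\w_i^\top-\I/p$.

\begin{lemma}[Estimation Error]
\label{lem:rate}
Under $\mathcal{H}_0$, almost surely $\norm{\E_n}\leqslant2p(p+2)\norm{\De_n}$ for all large $n$. In particular, $\E_n\to0$ almost surely and $\E_n=O_P(n^{-1/2})$.
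\end{lemma}
\begin{proof}
Let $q_i=\w_i^\top\M_n\w_i\in(0,p]$. Multiplying the second identity in (\ref{eq:isotropy}) by $\M_n$ and taking the trace gives $\frac1n\sum_i\norm{\M_n\w_i}^2/q_i=1$. Subtract from this the identity $\frac1n\sum_iq_i=1+\Tr{\E_n\De_n}$ to obtain
\begin{equation}
\label{eq:trace}
\frac1n\sum_{i=1}^n\frac{\norm{\E_n\w_i}^2-(\w_i^\top\E_n\w_i)^2}{q_i}=-\Tr{\E_n\De_n}\leqslant\norm{\E_n}\norm{\De_n}.
\end{equation}
The numerators are nonnegative, so the left side is at least $F_n(\E_n)/p$, where
\begin{equation*}
F_n(\bH)=\frac1n\sum_{i=1}^n\left[\norm{\bH\w_i}^2-(\w_i^\top\bH\w_i)^2\right]
\end{equation*}
is a quadratic form on the symmetric matrices of trace zero. Its finitely many coefficients converge almost surely to those of its mean,
\begin{equation*}
\frac{\norm{\bH}^2}{p}-\frac{2\norm{\bH}^2}{p(p+2)}=\frac{\norm{\bH}^2}{p+2}.
\end{equation*}
Thus eventually $F_n(\bH)\geqslant\norm{\bH}^2/(2(p+2))$ for all such $\bH$, and (\ref{eq:trace}) gives the bound. The remaining claims hold because $\De_n$ is an average of bounded, centered i.i.d.\ matrices.
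\end{proof}

\section{Asymptotic Uniformity Tests for Whitened Vectors}
\label{sec:main}
There are two natural critical values at level $\alpha\in(0,1)$. The \emph{exact} one is the $(1-\alpha)$-quantile $c_n$ of $s_n$ under $P=\sigma$, which can be simulated. The \emph{classical} one is the $(1-\alpha)$-quantile $c$ of $L=\sum_{q\geqslant1}\eta_q(k)K_q$. The next proposition is needed only to justify the second choice, and we defer its proof to the Appendix.

\begin{prop}[Null Distribution]
\label{prop:null}
Let $a,b\geqslant0$. Under $\mathcal{H}_0$,
\begin{equation}
\label{eq:expansion}
s_n=s(\{\w_i\})-\lambda n\norm{\De_n}^2+O_P(n^{-1/2}),\qquad \lambda=\frac{b\,p(p+2)}{4(p^2-1)},
\end{equation}
and $s_n\Rightarrow L-\eta_2(k)K_2\leqslant L$.
\end{prop}

Taking $b=0$ shows that whitening leaves the limit of $t_A$ unchanged. Taking $a=0$ shows that the limit of $t_G$ is stochastically dominated by the classical one. These are the distributional assertions of \cite[Propositions 5 and 6]{soloveychik}.\footnote{The means of the two limit laws of $t_G$ differ by $\lambda(1-1/p)=(p+2)/(4(p+1))$. This is about twice the asymptotic gap of expectations reported in \cite[Proposition 6]{soloveychik}. The constant has no bearing on consistency.}

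We now state the main theorem. Part (ii) is consistency against every departure from asymptotic uniformity, which is the wording of \cite[Theorem 1]{soloveychik}. Part (iii) is consistency against every population outside the model.

\begin{theorem}[Consistency against All Alternatives]
\label{thm:main}
For any weights $a,b>0$, the test that rejects when $s_n>c_n$ has the following properties.
\begin{enumerate}
\item[(i)] Under $\mathcal{H}_0$, it rejects with probability at most $\alpha$ for every $\Om$ and $n>p$. Moreover, $Q_n\Rightarrow\sigma$ almost surely, and $c_n=o(n)$.
\item[(ii)] For every weak neighborhood $\mathcal{N}$ of $\sigma$ and all large $n$, it rejects every sample with $Q_n\notin\mathcal{N}$, however that sample was generated.
\item[(iii)] Under $\mathcal{H}_1$, almost surely $\liminf_ns_n/n>0$ and the test rejects for all large $n$. In particular, its power tends to one.
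\end{enumerate}
With $c$ in place of $c_n$, parts (ii) and (iii) still hold and the asymptotic level is at most $\alpha$.
\end{theorem}
\begin{proof}
(i) By (\ref{eq:isotropy}), $\M_n^{-1}$ is a multiple of Tyler's estimator for $\w_1,\dots,\w_n$. By uniqueness, $s_n$ is a function of the $\w_i$ that does not involve $\Om$, which gives the level. Lemma \ref{lem:rate} implies $\max_{i\leqslant n}\norm{\bu_i-\w_i}\to0$, so the empirical distribution of the $\bu_i$ tends to $\sigma$ almost surely. By (\ref{eq:isotropy}) and Lemma \ref{lem:separation}, $s_n/n\to0$ almost surely. Hence $c_n=o(n)$, and $Q_n\Rightarrow\sigma$ by (\ref{eq:D}) and the same lemma.

(ii) By (\ref{eq:D}) and Lemma \ref{lem:separation}, there is $\delta>0$ such that $s_n\geqslant\delta n$ whenever $Q_n\notin\mathcal{N}$. For large $n$ this exceeds both $c_n$ and $c$.

(iii) By Lemma \ref{lem:alternative}, almost surely some neighborhood of $\sigma$ contains $Q_n$ for only finitely many $n$. Apply the bound in (ii), recalling that $s_n=\infty$ when $Q_n$ is undefined.

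Finally, under $\mathcal{H}_0$, Proposition \ref{prop:null} gives $\limsup_n\mathbb{P}[s_n>c]\leqslant\mathbb{P}[L\geqslant c]=\alpha$, since $L$ has no atoms.
\end{proof}

\begin{rem}
Both weights have to be positive, as in the case of known scatter. Changing the signs of observations alters neither $\T_n$ nor $t_G$. So $t_G$ has exactly its null distribution under the density $1+\bv^\top\x$, where $\bv$ is a unit vector. Under any even density the same sign symmetry gives $\mathbb{E}\,t_A=1/4$, so the nonnegative statistic $t_A$ does not diverge.
\end{rem}

\section{Comparison to Other Proofs}
\label{sec:comparison}
The only earlier argument for this theorem that we know of is the one in \cite{soloveychik}. It starts from Tyler's consistency theorem and Weber's central limit theorem for exchangeable arrays \cite{weber}, and passes to a limit theorem for the sums $\sum_if(\bt_{ni})$.\footnote{That step, \cite[Corollary 1]{soloveychik}, needs amendment as stated, as $f\equiv1$ shows. We use no result of \cite{soloveychik}.} It then analyzes $t_G$ with Gegenbauer expansions and a frame inequality, and refers to the proofs in \cite{gine,prentice} for consistency itself. Here Lemmas \ref{lem:separation}--\ref{lem:rate} replace that whole chain, including the parts taken from \cite{gine,prentice}. Parts (i)--(iii) use no central limit theorem and no spherical harmonics.

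One could also try to adapt the plug-in method of \cite{dewet,bolon}. Under the null hypothesis, it calls for an asymptotically linear expansion of the estimator and uniform control of an empirical process. Under an alternative, it calls for a population value of the estimator, and Tyler's has none when too much mass lies on a subspace. Lemma \ref{lem:alternative} needs no such value, and the Appendix needs only the rate in Lemma \ref{lem:rate}.

\section{Conclusion}
\label{sec:conclusion}
The Ajne--Gin\'e test with Tyler's whitening is consistent for two reasons. Its kernel detects every moment of a distribution on the sphere, and whitening cannot make a sample from outside the ACG family asymptotically uniform. Under the null hypothesis, the only asymptotic effect of estimating the scatter matrix is to delete the harmonics of degree two.

\appendix

\begin{proof}[Proof of Proposition \ref{prop:null}]
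For a kernel $f$, write $V_n(f)=\frac1n\sum_{i,j}f(\w_i,\w_j)$.

\emph{Step 1: removing the quadratic part.} Set $h=k-\lambda(z^2-1/p)$. Any unit vectors $\y_i$ satisfy
\begin{equation*}
\frac1n\sum_{i,j}\left[(\y_i^\top\y_j)^2-\frac1p\right]=n\norm{\frac1n\sum_i\y_i\y_i^\top-\frac1p\I}^2.
\end{equation*}
Together with (\ref{eq:isotropy}), this gives
\begin{equation}
\label{eq:reduce}
s_n=\frac1n\sum_{i,j}h(\bu_i,\bu_j),\qquad V_n(h)=s(\{\w_i\})-\lambda n\norm{\De_n}^2.
\end{equation}
Fix $\x$. We have $\int h\,d\sigma(\y)=0$, and the Beta law of $z^2$ and the choice of $\lambda$ give
\begin{equation*}
\int hz^2\,d\sigma(\y)=\frac b2\left(\frac1p-\frac1{p+1}\right)-\lambda\left(\frac3{p(p+2)}-\frac1{p^2}\right)=0.
\end{equation*}
The matrix $\int h(\x,\y)\y\y^\top d\sigma(\y)$ commutes with all orthogonal maps fixing $\x$, so it has the form $\beta_1\x\x^\top+\beta_2(\I-\x\x^\top)$. The two integrals above equal $\beta_1+(p-1)\beta_2$ and $\beta_1$. Hence
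\begin{equation}
\label{eq:orthogonal}
\int h(\x,\y)\,\y\y^\top d\sigma(\y)=0.
\end{equation}

\emph{Step 2: Taylor expansion.} For symmetric $\bH$ of trace zero with $\norm{\bH}\leqslant1/2$, put $\A=(\I+\bH)^{1/2}$ and $h_\bH(\x,\y)=h(g_\A(\x),g_\A(\y))$. Write $\y=\gamma(\psi)$ with $\psi\in[0,\pi]$, where $\gamma(\theta)=\x\cos\theta+\bv\sin\theta$ and $\bv\perp\x$ is a unit vector. The map $g_\A$ sends great semicircles bijectively to great semicircles, so the angle between $g_\A(\x)$ and $g_\A(\y)$ is
\begin{equation*}
\int_0^\psi\norm{\partial_\theta\,g_\A(\gamma(\theta))}\,d\theta.
\end{equation*}
The velocity never vanishes, because $\A\gamma$ and $\A\gamma'$ are linearly independent. The integrand is therefore smooth in $(\bH,\x,\bv,\theta)$, and these variables range over a compact set. Also, $h$ is a linear combination of $1$, the angle, its sine and its squared cosine. It follows that the derivatives of $h_\bH$ in $\bH$ of each order are bounded uniformly in $\x,\y$, even at $\y=\pm\x$. In linear coordinates $H_r$ of $\bH$, we obtain uniformly in $\x,\y$
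\begin{equation}
\label{eq:taylor}
h_\bH=h+\sum_rH_rh_r+\sum_{r\leqslant l}H_rH_lh_{rl}+O(\norm{\bH}^3),
\end{equation}
with bounded, measurable, symmetric kernels $h_r$ and $h_{rl}$.

\emph{Step 3: the coefficients are centered.} By (\ref{eq:density}), the density of $g_\A\sigma$ is $\y^\top(\I+\frac p2\bH)\y+\rho(\y)$, where $\sup|\rho|=O(\norm{\bH}^2)$. By (\ref{eq:orthogonal}), the quadratic form contributes nothing to an integral against $h$ in either variable. Thus
\begin{align*}
\int h_\bH(\x,\y)\,d\sigma(\y)&=\int h(g_\A(\x),\y)\rho(\y)\,d\sigma(\y)=O(\norm{\bH}^2),\\
\iint h_\bH\,d\sigma\,d\sigma&=\iint h(\x,\y)\rho(\x)\rho(\y)\,d\sigma(\x)\,d\sigma(\y)=O(\norm{\bH}^4).
\end{align*}
Comparison with (\ref{eq:taylor}) shows that $\int h_r(\x,\y)\,d\sigma(\y)=0$ for every $\x$, and that $\iint h_{rl}\,d\sigma\,d\sigma=0$.

\emph{Step 4: counting terms.} Expand $\mathbb{E}\,V_n(f)^2$ as $n^{-2}$ times a sum over four indices. For $f=h_r$, a term vanishes if some index occurs only once, which leaves $O(n^2)$ bounded terms. For $f=h_{rl}$, a term vanishes if all four indices differ, which leaves $O(n^3)$. Hence $V_n(h_r)=O_P(1)$ and $V_n(h_{rl})=O_P(n^{1/2})$. Since (\ref{eq:taylor}) is uniform, we may substitute $\bH=\E_n$ on the event $\norm{\E_n}\leqslant1/2$, whose probability tends to one. By (\ref{eq:reduce}) and Lemma \ref{lem:rate},
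\begin{equation*}
s_n-V_n(h)=\norm{\E_n}O_P(1)+\norm{\E_n}^2O_P(n^{1/2})+O(n\norm{\E_n}^3)=O_P(n^{-1/2}),
\end{equation*}
which is (\ref{eq:expansion}).

It remains to identify the limit. The second equality in (\ref{eq:squares}) holds for every signed measure $\nu$ of total mass zero, with $\kappa_m\geqslant0$ for $m\geqslant1$ when $a,b\geqslant0$. So all $\eta_q(k)\geqslant0$. As a function of $\y$, the kernel $z^2-1/p$ is a spherical harmonic of degree two, so $\eta_q(h)=\eta_q(k)$ for $q\neq2$. By (\ref{eq:orthogonal}), $\eta_2(h)=0$. Proposition \ref{prop:iid} applied to $h$ now gives $V_n(h)\Rightarrow L-\eta_2(k)K_2$, and $s_n$ has the same limit.
\end{proof}

\end{document}
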